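# Polynomial inductive invariants as barrier certificates: a short proof via the last zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen, Xue, Zhan and Katoen showed that, for polynomial dynamics and polynomial certificates, their *invariant barrier-certificate condition* captures exactly the inductive invariants $\{B\le 0\}$ that separate the initial states from the unsafe ones. Their proof reduces the condition to an invariance criterion of Liu, Zhan and Zhao. We prove the theorem at full strength in a few lines of one-variable calculus, by examining only the last zero of $B$ along an escaping trajectory. The proof needs no earlier invariance criterion, no analyticity of solutions and no classification of the local behavior of trajectories. As a supplement, we derive weak completeness of their synthesis procedure from Putinar's Positivstellensatz. This part assumes exact computation, a strictly valid parameter, and sufficient degree bounds, parameter bounds and partition granularity. It also requires correcting one jump in their pseudocode.

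**Keywords:** Barrier certificates, Inductive invariants, Lie derivatives, Branch-and-bound

## 1. Introduction

Safety verification asks whether a dynamical system can move from an initial state to an unsafe one. Since nonlinear differential equations can rarely be solved, one looks for a witness that can be checked without their solutions. A *barrier certificate* [2] is such a witness: a function $B$ that stays non-positive on all reachable states and is positive on all unsafe ones. The usual way to ensure this is to make $\{B\le0\}$ an *inductive invariant*, a set that no trajectory leaves.

Most conditions used for this purpose are only sufficient. The main theorem of Wang et al. [1, Section 4.1, "Inductive invariance"] states that their condition on finitely many Lie derivatives is also necessary, and hence is the weakest possible. Their synthesis method is built on this condition.

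The proof in [1] shows by a case analysis that the condition is equivalent to a formula of Liu, Zhan and Zhao [3], and then invokes the invariance criterion of [3]. That criterion and its successors [4–7] are proved in two stages. One first determines at *every* state whether the trajectory remains in the set for a short time, and then passes from short times to all times.

We reverse the order. Given a trajectory that escapes, we first go to the last zero of $B$ before a time at which $B>0$. Only this state has to be examined, and we already know that $B$ is positive immediately after it. The cases in which a trajectory enters $\{B<0\}$ or stays in $\{B=0\}$ never arise.

The contributions are as follows.

- We give a direct, self-contained proof of the main theorem of [1], with no additional hypothesis (Theorem 1).
- We give a short proof of the weak completeness result of [1] under the assumptions listed in the abstract (Theorem 2). The proof in [1] takes for granted a sampling step that the printed pseudocode can skip. We keep that step and show that it cannot be dropped.

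*Paper structure.* Section 2 illustrates the idea and Section 3 fixes notation. Section 4 contains the whole proof of the main theorem. Section 5 treats weak completeness. Section 6 compares the argument with earlier work, and Section 7 concludes.

## 2. The argument at a glance

**Example 1.** Take $\dot x_1=x_2$, $\dot x_2=-x_1$ and $B=x_1^2$. Along any trajectory, the value $g(t)$ of $B$ satisfies
$$g'=2x_1x_2,\qquad g''=2(x_2^2-x_1^2),\qquad g'''=-4g'.$$
Suppose that $g(t_0)=0$ and that $g>0$ just after $t_0$. A non-zero solution of the linear equation $g'''=-4g'$ cannot have $g,g',g''$ all zero at $t_0$. The first of these values that is non-zero must be positive, because $g$ becomes positive. So every escape from $\{B\le 0\}$ is revealed by a derivative of order at most two. For the trajectory from $(0,1)$ we have $g(t)=\sin^2t$, and the revealing derivative is $g''(0)=2$.

The general proof is the same, with Hilbert's basis theorem supplying the linear equation.

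## 3. Mathematical foundations

**Dynamical systems.** We consider
$$\dot x=f(x),\qquad x\in\mathbb R^n, \tag{1}$$
with $f$ polynomial. Let $\zeta_x$ be the trajectory with $\zeta_x(0)=x$, on its maximal forward interval of existence. A set $\Psi\subseteq\mathbb R^n$ is an *(inductive) invariant* if $\zeta_x$ stays in $\Psi$ for every $x\in\Psi$. In [1] all trajectories are restricted to a common interval $[0,T)$ with $T>0$. The proof below applies verbatim to either convention.

**Lie derivatives.** For $B\in\mathbb R[x]$, put $\mathcal L^0B=B$ and $\mathcal L^{j+1}B=\langle\nabla\mathcal L^jB,f\rangle$. By Hilbert's basis theorem, the ideals generated by $\mathcal L^0B,\dots,\mathcal L^jB$ eventually stop growing. Hence there are an integer $N\ge 1$ and polynomials $c_0,\dots,c_N$ with
$$\mathcal L^{N+1}B=\sum_{j=0}^{N}c_j\,\mathcal L^jB. \tag{2}$$
The *completeness threshold* of [1] is, by definition, the least such $N$. We fix any $N$ for which (2) holds.

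## 4. Invariant barrier-certificate condition via the last zero

Let $\mathcal X_0,\mathcal X_u\subseteq\mathbb R^n$ be arbitrary sets of initial and unsafe states.

**Definition 1 (Invariant barrier certificate [1]).** A polynomial $B$ is an *invariant barrier certificate* of (1) if it satisfies:

1. (initial) $B\le0$ on $\mathcal X_0$;
2. (consecution) for all $x\in\mathbb R^n$ and $1\le i\le N$,
$$\mathcal L^0B(x)=\dots=\mathcal L^{i-1}B(x)=0\ \Longrightarrow\ \mathcal L^iB(x)\le0;$$
3. (separation) $B>0$ on $\mathcal X_u$.

**Theorem 1 (Inductive invariance [1]).** *Let $f$ and $B$ be polynomial, and let $\Psi=\{x\mid B(x)\le0\}$.*

1. *If $B$ is an invariant barrier certificate, then $\Psi$ is an invariant.*
2. *If $\Psi$ is an invariant with $\mathcal X_0\subseteq\Psi$ and $\Psi\cap\mathcal X_u=\emptyset$, then $B$ is an invariant barrier certificate.*

*Proof.* For a trajectory $\zeta$ write $g(t)=B(\zeta(t))$. The chain rule gives $g^{(j)}(t)=\mathcal L^jB(\zeta(t))$. By Taylor's formula,
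$$g(t_0)=\dots=g^{(i-1)}(t_0)=0\quad\Longrightarrow\quad g^{(i)}(t_0)=i!\,\lim_{t\downarrow t_0}\frac{g(t)}{(t-t_0)^i}. \tag{3}$$

*Part 1.* Suppose that a trajectory escapes, so that $g(0)\le0<g(t_1)$ for some $t_1>0$. Let $t_0$ be the last zero of $g$ in $[0,t_1]$. Then $g>0$ on $(t_0,t_1]$.

Put $y=(g,g',\dots,g^{(N)})$. By (2), $g^{(N+1)}=\sum_{j}c_j(\zeta)\,g^{(j)}$, and the coefficients are bounded on $[0,t_1]$. Thus $\|y'\|\le K\|y\|$ there for some constant $K$, so $e^{-2Kt}\|y(t)\|^2$ is non-increasing. Since $y(t_1)\ne0$, also $y(t_0)\ne0$.

The least $i$ with $g^{(i)}(t_0)\ne0$ therefore satisfies $1\le i\le N$, and $g^{(i)}(t_0)>0$ by (3). This contradicts consecution at $\zeta(t_0)$.

*Part 2.* The initial and separation conditions restate the hypotheses. Suppose that $\mathcal L^0B,\dots,\mathcal L^{i-1}B$ vanish at $x$, where $i\ge1$. Then $x\in\Psi$, so $g\le0$ along $\zeta_x$. Now (3) with $t_0=0$ gives $\mathcal L^iB(x)\le0$. ∎

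**Remark 1.** Polynomiality served only to provide (2). The proof works unchanged for smooth $f$ and $B$ that satisfy (2) with continuous coefficients $c_j$.

**Remark 2 (Hybrid systems).** Part 1 uses consecution at a single point of the escaping segment. So if consecution holds only on a set $\mathcal X$, no trajectory segment that lies in $\mathcal X$ and starts in $\Psi$ can leave $\Psi$. This is the statement needed for each mode in the hybrid extension of [1].

## 5. Weak completeness of the branch-and-bound framework

This section concerns the synthesis procedure of [1] and plays no part in the proof above. As in the analysis of [1], optimization problems are assumed to be solved exactly. Definition 1 is also assumed to be checked exactly, for instance by quantifier elimination.

### 5.1. Encoding as BMI optimizations

Let $\mathcal X_0=\{\mathcal I\le0\}$ and $\mathcal X_u=\{\mathcal U\le0\}$ for polynomials $\mathcal I,\mathcal U$. Let $B(a,x)$ be a polynomial template, linear in $a$. Choose $N$ so that (2) holds in $\mathbb R[a,x]$; this $N$ then serves for every $a$. A parameter $a$ is *valid* if $B(a,\cdot)$ is an invariant barrier certificate. It is *strictly valid* if it has a neighborhood of valid parameters.

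Fix constants $\epsilon,L>0$ and put $b=\|x\|^2-L$. Each of the two encodings of [1] requires the polynomials in its column to be sums of squares (SOS).

| | Sufficient encoding | Necessary encoding |
|---|---|---|
| initial | $-B+\sigma\mathcal I$ | $-B+\sigma\mathcal I+\rho b+\epsilon$ |
| $1\le i\le N$ | $-\mathcal L^iB+\sum_{j<i}v_{ij}\mathcal L^jB$ | $-\mathcal L^iB+\sum_{j<i}v_{ij}\mathcal L^jB+\rho_ib+\epsilon$ |
| separation | $B+\sigma'\mathcal U-\epsilon$ | $B+\sigma'\mathcal U+\rho'b$ |

Here the $v_{ij}$ are unknown polynomials, and $\sigma,\sigma',\rho,\rho',\rho_i$ are unknown SOS polynomials. Like [1], we use the following classical result.

**Putinar's Positivstellensatz [11].** *Let $q_1,\dots,q_m\in\mathbb R[x]$ with $q_1=L-\|x\|^2$. Every polynomial that is strictly positive on $\{q_1\ge0,\dots,q_m\ge0\}$ has the form $\sigma_0+\sum_k\sigma_kq_k$ with $\sigma_0,\dots,\sigma_m$ SOS.*

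**Lemma 1.** *If the sufficient encoding is solvable for $a$, then $a$ is valid. If $a$ is valid, then the necessary encoding is solvable for $a$.*

*Proof.* Consider the sets $\mathcal X_0$, $\{\mathcal L^0B=\dots=\mathcal L^{i-1}B=0\}$ and $\mathcal X_u$. Evaluating the sufficient encoding on them gives the three conditions of Definition 1.

If $a$ is valid, then $\epsilon-B$, $\epsilon-\mathcal L^iB$ and $B$ are strictly positive on these respective sets. Intersect each set with $\{b\le0\}$, write each equation as two inequalities, and apply the Positivstellensatz. ∎

Now bound the degrees, and collect in a vector $s$ the multiplier coefficients and the free entries of the Gram matrices. A polynomial is SOS exactly when it has a positive semidefinite Gram matrix. So either encoding becomes a bilinear matrix inequality (BMI) $\mathcal F(a,s)\preceq0$, where $-\mathcal F$ is the block-diagonal matrix of all the Gram matrices. With $z=(\lambda,a,s)$, the problem considered in [1] is
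$$\text{maximize }\lambda\quad\text{subject to}\quad\mathcal B(z):=\mathcal F(a,s)+\lambda I\preceq0,\quad(a,s)\in C_a\times C_s, \tag{4}$$
where $C_a$ and $C_s$ are closed balls. By compactness, $\lambda$ is bounded above on the feasible set. Every $(a,s)\in C_a\times C_s$ satisfies the BMI strictly once $\lambda$ is sufficiently negative.

### 5.2. The local iteration

The local solver of [1] writes $\mathcal B=\mathcal B^+-\mathcal B^-$, where $\mathcal B^-(z)=(z\otimes I)^{\mathsf T}M_2(z\otimes I)$ and $M_2\succeq0$. It then linearizes $\mathcal B^-$ at the current iterate $z^k$. Since $\mathcal B^-$ is a quadratic form, the linearized constraint is exactly
$$\mathcal B(z)+\mathcal B^-(z-z^k)\preceq0. \tag{5}$$
The next iterate maximizes $\lambda-\gamma\|z-z^k\|^2$, for a fixed $\gamma>0$, subject to (5) and $(a,s)\in C_a\times C_s$. The iteration stops when a step is shorter than a fixed positive tolerance.

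**Lemma 2.** *If $z^0$ is feasible for (4), then the iterates exist, they are feasible for (4), and the iteration stops.*

*Proof.* As $\mathcal B^-\succeq0$, constraint (5) implies $\mathcal B(z)\preceq0$. A feasible $z^k$ satisfies (5) itself. So the constraint set is closed and non-empty, and the maximum is attained because the objective tends to $-\infty$ as $\|z\|\to\infty$.

Comparing the maximizer with $z^k$ gives $\gamma\|z^{k+1}-z^k\|^2\le\lambda^{k+1}-\lambda^k$. Since $\lambda$ is bounded above, only finitely many steps can be as long as the tolerance. ∎

### 5.3. The branch-and-bound algorithm

Fix a rule for repeatedly bisecting $C_a$ into cells of positive diameter, such that the largest diameter at depth $k$ tends to zero. Given a granularity $\eta>0$, the call $\mathrm{Search}(C)$ on a cell $C$ proceeds as follows.

1. If $\operatorname{diam}C<\eta$, return $\bot$.
2. Compute any upper bound $\hat\lambda$ for (4) with $a$ restricted to $C$. With the necessary encoding, return $\bot$ if $\hat\lambda<0$.
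3. Sample a point of $C$ and return it if it is valid. With the necessary encoding this step is optional.
4. If $\hat\lambda\ge0$ and no earlier iterate has its $a$-component in $C$, run the local iteration from a strictly feasible point with $a$-component in $C$. If some iterate, including $z^0$, has a valid $a$-component, return that component.
5. Bisect $C$ and search the first half. If that returns $\bot$, search the second half. Return the result.

This is Algorithm 2 of [1], apart from the correction explained in Remark 3.

**Theorem 2 (Weak completeness).** *Let $\hat a\in C_a$ be strictly valid. If the necessary encoding is used, assume that the degree bounds admit the solution given by Lemma 1 for $\hat a$, and that $C_s$ contains it, as the boundedness assumption of [1] stipulates. Then $\mathrm{Search}(C_a)$ returns a valid parameter for every sufficiently small $\eta$.*

*Proof.* The search terminates by Step 1 and Lemma 2, and any parameter it returns is valid. Choose successive cells $C_a=C_0\supseteq C_1\supseteq\cdots$ containing $\hat a$. Some $C_k$ consists entirely of valid parameters. Let $\eta\le\operatorname{diam}C_k$, and suppose that the result is $\bot$. Then every call returns $\bot$.

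None of $C_0,\dots,C_k$ is discarded in Step 1. None is discarded in Step 2 either: with the necessary encoding, the solution for $\hat a$ forces $\hat\lambda\ge0$ on each of them. So $\mathrm{Search}(C_k)$ is called and passes both steps.

With the sufficient encoding, Step 3 then returns a parameter. With the necessary encoding, some iterate has its $a$-component in $C_k$ by the end of Step 4, and the call that produced this iterate returns a parameter. Both cases give a contradiction. ∎

**Remark 3.** With the sufficient encoding, the pseudocode in [1] jumps directly to bisection when $\hat\lambda<0$. It thus skips the sample on which the completeness proof in [1] relies. With that jump, weak completeness fails.

To see this, take $\dot x=1$, $\mathcal I=-x^3$, $\mathcal U=x+1$, $B=-ax$ and $C_a=[-1,1]$. Every $a>0$ is strictly valid. The polynomial $ax-\sigma x^3$ can be non-negative only if $a=0$, and in that case $B+\sigma'\mathcal U-\epsilon$ is negative at $x=-1$. So for all degree bounds the optimum of (4), which is attained by compactness, is negative. If this optimum is used as $\hat\lambda$, no parameter is ever checked.

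## 6. Related work

Barrier certificates were introduced by Prajna and Jadbabaie [2]. Taly and Tiwari [8] gave an invariance rule involving infinitely many higher-order Lie derivatives. Liu, Zhan and Zhao [3] made the test finite, and the mathematical content of Theorem 1 goes back to them. The route through [3] and [1] has five steps:

1. Use analyticity of trajectories to classify their local behavior into three cases [3, Proposition 9].
2. Show that (2) puts all higher Lie derivatives in the same ideal [3, Theorem 15].
3. Describe the immediately exiting states by a finite formula [3, Theorem 13].
4. Pass from this local description to invariance [3, Theorem 17].
5. Convert the resulting disjunctive formula into the consecution condition [1, Section 4.1].

In Section 4, steps 2, 3 and 5 do not occur. Step 4 becomes the choice of $t_0$. Step 1 is replaced by the limit (3) and one Grönwall estimate.

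Ghorbal and Sogokon [4] streamlined step 4 by means of real induction and exit sets. Their local analysis still uses analyticity and the stabilized chain of ideals. Platzer and Tan [5, 6] derived a complete invariance rule axiomatically from differential ghosts, a characterization of local progress, and real induction. Their progress formulas already have the implicational shape of Definition 1. Panja and Platzer [7] recently built a variant based on local egress on top of that characterization. The works [3–7] cover general semi-algebraic sets. Our shortcut addresses a single non-strict inequality, which is the setting of [1].

The individual tools in our proof are not new. Reading (2) as a linear differential equation along a trajectory appears in Novikov and Yakovenko [9]. Platzer and Tan use the same linear system to prove invariance of equations without analyticity [5, Section 4], and theirs is the closest earlier argument to ours. Choosing a last zero is a standard device in the theory of differential inequalities [10]. Our contribution is to observe that these two devices prove Theorem 1 directly, with no theory of local progress in between.

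In Section 5, the encodings, the algorithm, the use of Putinar's theorem and the idea of descending to a cell of valid parameters all come from [1]. The ascent inequality in Lemma 2 is standard in difference-of-convex programming [12]. Using it directly avoids the hypothesis of finitely many KKT points, under which [1] proves termination.

## 7. Conclusion

For polynomial systems, the exactness of the invariant barrier-certificate condition follows from two elementary facts. A non-zero solution of a homogeneous linear differential equation of order $N+1$, with leading coefficient one, has no zero of order greater than $N$. At a zero after which the solution is positive, its first non-vanishing derivative is positive. Applying both at the last zero along an escaping trajectory proves sufficiency, and the same Taylor limit proves necessity.
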